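# Immune networks: exact modularity and the onset of giant modules at medium load

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pattern-diluted models of the immune system, $N$ helper clones interact through the $P$ B-clones that they signal, each signalling link being present with probability $p$. The resulting helper network has been described as highly modular. Here we compute its Newman–Girvan modularity at medium load and extreme dilution, where $P/N\to0$, $p^2P\to0$ and $pP\to\lambda\in(0,\infty]$. We obtain three results. First, $pP$ times the modularity converges to the value of a variational problem for one Poisson process. For $\lambda=\infty$ this value lies between $0.567$ and $1$. Second, the modularity tends to $(1-e^{-2\lambda})/2\lambda$ when $\lambda\le\lambda_c\approx0.6672$, the smaller positive root of $\lambda(4e^\lambda-e^{2\lambda}-1)=2$. The optimal modules are then all small and rank the B-clones in a hierarchy. Finally, for every finite $\lambda>\lambda_c$ this formula fails, and every optimal partition contains a module with a positive fraction of the total degree. Just above $\lambda_c$ the excess modularity is of order $(\lambda-\lambda_c)^3$.

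## 1. Introduction

Associative networks with diluted patterns can recall many patterns at once [2], and so serve as models of the coordination of B-cells by helper T-cells. Agliari, Annibale, Barra, Coolen and Tantari [1] studied them with $P=\alpha N^\delta$ and $p=cN^{-\gamma}$. They linked parallel recall to the modular architecture of the effective helper network $\mathcal G$, on the evidence of clustering coefficients and overlap matrices.

This suggests a question: how modular is $\mathcal G$, and what are its modules? The answer is least obvious on the line $\delta=\gamma$, where patterns begin to interfere. Each B-clone generates nearly a clique, but the cliques overlap and the graph is above its percolation threshold. We use the standard measure, the modularity of Newman and Girvan [4]. The relevant earlier work can be summarized as follows:

- Apart from cancellations between cytokine signs, $\mathcal G$ is a random intersection graph [5]. Rybarczyk [6] found ranges of parameters in which modularity does, or does not, detect the cliques of such graphs. She raised the question of what happens when $Np$ and $Pp$ both diverge and $P=o(N)$. We know of no earlier determination of the limit when $Pp$ tends to a positive constant.
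- Assigning a set to its first element in a fixed order is Broder's MinHash rule [8]. Bavarian et al [9] proved that it maximizes the probability of agreement on independent random sets, among rules that must select an element of the set. Modularity has no such constraint, and this is what makes a transition possible.
- At low load and finite dilution, recall can be hierarchical, with overlaps proportional to $(1-p)^{\mu-1}$ [2,3]. The same profile will appear here as a property of the graph alone.

Section 2 defines the network and its modularity. Section 3 reduces the problem to one about a single helper, and answers Rybarczyk's question when $p^2P\to0$. Section 4 solves the reduced problem for $\lambda\le\lambda_c$, and Section 5 shows that this threshold is sharp. Section 6 summarizes the results. Estimates on the finite graph are given in the appendices.

## 2. The helper network and its modules

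### 2.1 The model and its scaling regime

The cytokine variables $\xi_i^\mu$, for $i\le N$ and $\mu\le P$, are independent. Each equals $+1$ or $-1$ with probability $p/2$, and $0$ otherwise. As in [1], distinct helpers $i,j$ are adjacent in $\mathcal G$ when
$$J_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu\neq0 .$$
We write $V_\mu=\{i:\xi_i^\mu\ne0\}$ for the helpers that signal clone $\mu$. Throughout we assume
$$P/N\to0,\qquad \ell:=p^2P\to0,\qquad \lambda_N:=pP\to\lambda\in(0,\infty].\tag{1}$$
These conditions imply $p\to0$ and $Np\to\infty$. We call $\lambda$ the promiscuity: it is the limiting mean number of B-clones signalled by a helper.

In terms of exponents, (1) means $0<\gamma\le\delta<\min(1,2\gamma)$. One has $\lambda=\alpha c$ if $\delta=\gamma$, and $\lambda=\infty$ if $\delta>\gamma$. All statements and proofs also hold for the random intersection graph, in which $\xi$ is replaced by $|\xi|$ in $J$. For random quantities, limits and $o(1)$ terms are meant in probability.

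### 2.2 Modularity

Let $\mathcal C$ be a partition of the helpers into modules. Write $e(C)$ for the number of edges inside a module $C$, and $\mathrm{vol}(C)$ for the sum of its degrees. Then
$$Q(\mathcal C)=\sum_{C\in\mathcal C}\frac{e(C)}{e(\mathcal G)}-\chi(\mathcal C),\qquad \chi(\mathcal C)=\sum_{C\in\mathcal C}\Big(\frac{\mathrm{vol}(C)}{\mathrm{vol}(\mathcal G)}\Big)^2 ,$$
and the modularity of $\mathcal G$ is $Q^*=\max_{\mathcal C}Q(\mathcal C)$. For finite $\lambda$, a sequence of partitions is *asymptotically optimal* if $Q(\mathcal C)=Q^*-o(1)$.

We use two order parameters. The first is $\chi$. The largest share of the total degree held by one module lies between $\chi$ and $\sqrt\chi$, so $\chi$ detects giant modules. The second is the *retention* of clone $\mu$,
$$f_\mu=\max_{C\in\mathcal C}|V_\mu\cap C|/|V_\mu| ,$$
taken to be zero if $V_\mu$ is empty.

## 3. Modularity in the thermodynamic limit

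### 3.1 A variational problem for a single helper

Let $\lambda$ be finite and let $\Pi$ be a unit-rate Poisson process on $[0,\lambda]$. It represents the B-clones signalled by one helper. A *rule* $F$ assigns one of finitely many labels to each finite subset of $[0,\lambda]$, measurably and possibly using an independent random seed. Its *profile* is $g=(g_j)$, where
$$g_j(u)=\Pr[F(\Pi\cup\{u\})=j].$$
We define
$$\mathcal E(g)=\sum_j\int g_j^2,\qquad \mathcal T(g)=\sum_j\Big(\int g_j\Big)^2,\qquad W(\lambda)=\sup_F\,[\mathcal E(g)-\mathcal T(g)/\lambda].\tag{2}$$
Norms and inner products are those of $L^2$, summed over labels. The quantity maximized in (2) is $\|\tilde g\|^2$, where $\tilde g_j$ is $g_j$ minus its average over the interval.

**Theorem 1.** *The function $W$ is continuous and non-decreasing, and its limit at infinity satisfies $\frac12(1+e^{-2})\le W(\infty)\le1$. Under (1),*
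$$\lambda_NQ^*\to W(\lambda).$$

We prove this in the rest of the section. Mecke's formula [15] states that $\mathbb E\sum_{u\in\Pi}\phi(u,\Pi)=\int\mathbb E\,\phi(u,\Pi\cup\{u\})\,du$. For test functions $k=(k_j)$ it gives
$$\langle g,k\rangle=\mathbb E\sum_{u\in\Pi}k_{F(\Pi)}(u).\tag{3}$$
The profiles with $q$ labels therefore form a convex set with support function
$$\Lambda(k)=\mathbb E\max_j\sum_{u\in\Pi}k_j(u).$$
Call $k$ centred if every $\int k_j$ vanishes. Then
$$\sqrt{W(\lambda)}=\sup\{\Lambda(k):\ k\text{ centred},\ \|k\|\le1\}.\tag{4}$$
This is a Poisson version of the duality used by Khot and Naor for Gaussian partitions [10].

For centred $k$ we have $\sum_j\mathbb E(\sum_{u\in\Pi}k_j(u))^2=\|k\|^2$. Hence $\Lambda$ is 1-Lipschitz on centred functions, and $W\le1$. Extending $k$ by zero shows that $W$ is non-decreasing.

For $\lambda'>\lambda$, split the process on $[0,\lambda']$ into independent parts of rates $\lambda/\lambda'$ and $1-\lambda/\lambda'$. Subadditivity of the maximum gives $\sqrt{W(\lambda')}\le\sqrt{W(\lambda)}+\sqrt{1-\lambda/\lambda'}$, so $W$ is continuous.

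### 3.2 From partitions to rules

Divide $[0,\lambda_N]$ into $P$ intervals of length $p$. To a partition $\mathcal C$ we associate the step functions $g^{\mathcal C}_C=|V_\mu\cap C|/Np$ on the $\mu$-th interval. Their sum $g_\bullet$ does not depend on $\mathcal C$, and $\mathbb E\|g_\bullet-1\|^2\le P/N\to0$. For step functions $k$ with $q$ labels, the maximum of $\langle g^{\mathcal C},k\rangle$ over labelled partitions is
$$\hat\Lambda(k)=\frac1N\sum_i\max_j\sum_\mu|\xi_i^\mu|\,k_j(\mu).$$
The appendices prove the following facts under (1).

- **(a)** For fixed $q$, $\hat\Lambda(k)=\Lambda(k)+o(1)$ uniformly over step functions with $\|k\|\le1$. Consequently, uniformly over partitions with at most $q$ modules, $g^{\mathcal C}$ is within $o(1)$ of the profile of a rule on $[0,\lambda_N]$.
- **(b)** For fixed $q$, $\lambda_NQ(\mathcal C)=\|\tilde g^{\mathcal C}\|^2+o(1)$ uniformly over the same partitions.
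- **(c)** For finite $\lambda$, uniformly over all partitions, $\lambda Q(\mathcal C)=\mathcal E(g^{\mathcal C})-\mathcal T(g^{\mathcal C})/\lambda+o(1)$ and $\lambda^2\chi(\mathcal C)=\mathcal T(g^{\mathcal C})+o(1)$.

Following Dinh and Thai [11], assign the modules of a partition independently and uniformly to $q$ classes, and merge each class. The expected modularity is multiplied by $1-1/q$. So (a) and (b) give $(1-1/q)\lambda_NQ^*\le W(\lambda_N)+o(1)$ for every $q$. This is the upper bound in Theorem 1.

For the lower bound, take $\lambda'<\lambda$ and a nearly optimal $k$ in (4) for $\lambda'$. Extend it by zero and average it over the intervals of length $p$. The result $k'$ is centred, has norm at most one, and satisfies $\|k'-k\|\to0$. By (a), some partition has $\|\tilde g^{\mathcal C}\|\ge\hat\Lambda(k')=\Lambda(k)+o(1)$. Now apply (b) and let $\lambda'\uparrow\lambda$.

We will also need to track the order parameters when $\lambda$ is finite. Random merging increases both $\mathcal E$ and $\mathcal T$, by $O(1/q)$ on average, so some merging increases both by $O(1/q)$. Let $f$ and $f'$ be the largest component of $g^{\mathcal C}(u)$ before and after merging, and let $\Gamma(u)$ be the increase in the sum of squared components. Then $f\le f'$ and $f'^2\le ff'+\Gamma$, so $\|f'-f\|^2\le\int\Gamma=O(1/q)$.

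Now apply (a) and (c), and let $q\to\infty$ slowly. Uniformly over all partitions, there is a profile $g$ on $[0,\lambda_N]$ with
$$\lambda Q(\mathcal C)=\mathcal E(g)-\frac{\mathcal T(g)}{\lambda_N}+o(1),\qquad \lambda^2\chi(\mathcal C)=\mathcal T(g)+o(1),\qquad \|f_\cdot-\max_jg_j\|=o(1),\tag{5}$$
where $f_\cdot$ is the step function of retentions.

### 3.3 Diverging promiscuity

It remains to bound $W(\infty)$ from below. Let $\lambda\ge1$ and divide $[0,1]$ into cells of length at most $h$. Label a set by the cell containing its leftmost point if it meets $[0,1]$, and by $0$ otherwise.

For $u$ in cell $j$ we have $g_j(u)\ge e^{-u}$. By (3), $\int g_j\le h(1+\lambda)$, so the cells contribute at most $h\lambda(1+\lambda)$ to $\mathcal T$. Also $g_0=e^{-1}$ on $(1,\lambda]$, and $g_0=0$ elsewhere. Letting $h\to0$ gives
$$W(\lambda)\ge\frac{1-e^{-2}}2+e^{-2}\,\frac{\lambda-1}{\lambda},$$
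which completes the proof of Theorem 1.

An Erdős–Rényi graph with the same mean degree $\bar z\sim Np\lambda_N$ has modularity of order $\bar z^{-1/2}$ [7]. Throughout (1), $\mathcal G$ is therefore more modular by a factor of order $\sqrt{N/P}$.

## 4. Low promiscuity: hierarchical modules

We define
$$W_0(\lambda)=\frac{1-e^{-2\lambda}}2,\qquad \kappa(\lambda)=\frac32-\frac12\big(2-\min(e^\lambda,2)\big)^2 .$$
The function $\lambda\kappa(\lambda)$ is strictly increasing. It equals one at $\lambda_c\approx0.6672$, which is smaller than $\ln2$.

In the *ordered partition*, each helper joins the module $C_\mu$ of the lowest-indexed B-clone that it signals. Helpers that signal no clone form one further module.

**Theorem 2.** *Assume (1) with $\lambda\le\lambda_c$. Then*
$$Q^*\to\frac{1-e^{-2\lambda}}{2\lambda},$$
*and the ordered partition is asymptotically optimal. Every asymptotically optimal sequence of partitions has $\chi\to0$, and its sorted retentions $f_{(1)}\ge\dots\ge f_{(P)}$ satisfy*
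$$\frac1P\sum_\mu\big(f_{(\mu)}-(1-p)^{\mu-1}\big)^2\to0 .$$

### 4.1 Partitions into small modules

This subsection applies to every finite $\lambda$. In the ordered partition, $|C_\mu|$ is binomial with mean $Np(1-p)^{\mu-1}$, so
$$\mathcal E(g^{\mathcal C})\ge p\sum_\mu(|C_\mu|/Np)^2\to W_0(\lambda).$$
Since $C_\mu\subset V_\mu$, we have $\mathcal T(g^{\mathcal C})\le\sum_\mu\big(N^{-1}\sum_{i\in V_\mu}\sum_\nu|\xi_i^\nu|\big)^2$. This has mean $O(Pp^2+Pp/N)\to0$. By (c), the ordered partition has $Q\ge W_0/\lambda-o(1)$.

Conversely, take any profile $g$. Let $f=\max_jg_j$, and let $f^\downarrow$ be its decreasing rearrangement. We claim that
$$\mathcal E(g)\le W_0-\int_0^\lambda\big(f^\downarrow(u)-e^{-u}\big)^2du+\lambda\sqrt{\mathcal T(g)}.\tag{6}$$
A sum of non-negative numbers is at most their maximum plus the sum of the minima of all pairs. Moreover $\min(g_j(u),g_j(v))\le\sqrt{g(u)\cdot g(v)}$. So (3) with $k=g$ gives
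$$\mathcal E\le\mathbb E\max_{u\in\Pi}f(u)+\frac12\iint\sqrt{g(u)\cdot g(v)}\,du\,dv\le\int f^\downarrow(u)e^{-u}du+\frac\lambda2\sqrt{\mathcal T},$$
where an empty maximum is zero. Doubling this and subtracting $\mathcal E\ge\int f^2$ yields (6). The ordering step parallels the argument in [9].

### 4.2 The balance between gain and penalty

Inequality (6) does not exclude giant modules, because its error term is of order $\sqrt{\mathcal T}$ while the penalty in (2) is linear in $\mathcal T$. The main step is the following sharper bound.

**Proposition.** *For every $\lambda_1<\ln2$ there is $b>0$ such that, for all $\lambda\le\lambda_1$ and all profiles,*
$$\mathcal E\le W_0(\lambda)+\kappa(\lambda)\,\mathcal T-b\,\mathcal T^{3/2}.\tag{7}$$

Put $x=e^{-\lambda}>1/2$. Then $x\kappa=1-(1-x)^2/2x$, which increases with $x$ and equals $3/4$ at $x=1/2$. So there is $\epsilon_0>0$, depending only on $\lambda_1$, such that $t=\kappa-\epsilon$ satisfies $tx\ge3/4$ for $0\le\epsilon\le\epsilon_0$. We will show that
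$$\mathcal E-t\mathcal T\le W_0+b_0\epsilon^3,\tag{8}$$
with $b_0$ depending only on $\lambda_1$. Since $\mathcal T\le\lambda^2\le1$, choosing $\epsilon$ to be a small constant times $\sqrt{\mathcal T}$ then gives (7).

We may assume that the rule is deterministic. Indeed, give the points independent uniform marks, and use the mark of the leftmost point as the seed. The new profile averages over the mark to the old one, so $\mathcal T$ is unchanged and $\mathcal E$ does not decrease. The argument below uses only that $\Pi$ is a Poisson process on an atomless space of mass $\lambda$.

### 4.3 Reduction to independent contributions

Let $S_j=\{u:F(\{u\})=j\}$, and let $s_j$ be its measure. In the proof of the Proposition, $f$ denotes the function equal to $g_j$ on $S_j$. The event $\Pi=\emptyset$ shows that $x\le f\le1$. Put $a_j=\int_{S_j}f\ge xs_j$.

Off $S_j$, split $g_j=r_j+w_j$ according to whether $\Pi$ meets $S_j$ or misses it. Set $r_j=w_j=0$ on $S_j$. Then $r_j\le s_j$. With $R_j=\int w_j$, the bound $2ta_j\ge\frac32s_j$ gives
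$$\int g_j^2-t\Big(\int g_j\Big)^2\le\int_{S_j}f^2-ta_j^2+\int\Big[(r_j+w_j)^2-\tfrac32s_j(r_j+w_j)\Big]-tR_j^2 .$$
The bracket is convex in $r_j\in[0,s_j]$. At $r_j=0$ it is at most $w_j^2$. At $r_j=s_j$ it equals $w_j^2+s_j(w_j-s_j)/2\le\frac98w_j^2$. So the last two terms total at most $\frac98\|w_j\|^2-\frac34R_j^2$.

Let $O_j$ be the event that $\Pi$ is non-empty, has label $j$ and misses $S_j$. It forces $|\Pi|\ge2$. Mecke's formula gives $\|w_j\|^2=\mathbb E[1_{O_j}\sum_{u\in\Pi}w_j(u)]$, so by Cauchy–Schwarz
$$\|w_j\|^4\le\Pr(O_j)\,\mathbb E\Big[\Big(\sum_{u\in\Pi}w_j(u)\Big)^2;\,|\Pi|\ge2\Big]=\Pr(O_j)\big[(1-x)\|w_j\|^2+R_j^2\big].$$
If $w_j\neq0$, put $y=R_j^2/\|w_j\|^2$, so that $y\le\lambda<1$. Then $\|w_j\|^2\le(\frac12+y)\Pr(O_j)$, and
$$\tfrac98\|w_j\|^2-\tfrac34R_j^2\le\tfrac34\big(\tfrac32-y\big)\big(\tfrac12+y\big)\Pr(O_j)\le\Pr(O_j).$$

Now define the independent variables $Y_j=\sum_{u\in\Pi\cap S_j}f(u)$. By (3), $\int f^2=\mathbb EY_{F(\Pi)}$. On the disjoint events $O_j$ we have $Y_{F(\Pi)}=0$, whereas $\max_iY_i\ge x>1/2$. Therefore $2\int f^2+\sum_j\Pr(O_j)\le2\,\mathbb E\max_jY_j$, and we arrive at
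$$\mathcal E-t\mathcal T\le2\,\mathbb E\max_jY_j-\int f^2-t\sum_ja_j^2 .\tag{9}$$

### 4.4 Computation of the maximum

We now optimize level by level, in the spirit of the classical bounds on expected maxima [12]. Let $\tau_j(m)$ be the measure of $\{u\in S_j:f(u)\le m\}$, and let $\tau=\sum_j\tau_j$. Two points in $S_j$ give $Y_j\ge2x>1$. Hence, for $0\le m\le1$,
$$\Pr[\max_jY_j\le m]=x\prod_j(1+\tau_j(m)).$$
Since $\int f^2=2\int_0^1m(\lambda-\tau(m))\,dm$, we obtain
$$2\,\mathbb E\max_jY_j-\int f^2\le2\int_0^1I(m)\,dm+2\sum_j\mathbb E(Y_j-1)_+ ,$$
where $I(m)=1-x\prod_j(1+\tau_j)-m(\lambda-\tau)$.

For $m<x$ we have $I=1-x-m\lambda$. For $m\ge x$, put $z(m)=\sum_j\ln(1+\tau_j)-\ln(m/x)$. Then
$$I=1-m+m\ln m+m\sum_j[\tau_j-\ln(1+\tau_j)]-m(e^z-1-z).$$
Direct integration gives
$$2\int_0^x(1-x-m\lambda)\,dm+2\int_x^1(1-m+m\ln m)\,dm=W_0 .$$
So (9) becomes
$$\mathcal E-t\mathcal T\le W_0+\sum_j(U_j-ta_j^2)-Z,\tag{10}$$
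with
$$U_j=2\int_x^1m[\tau_j-\ln(1+\tau_j)]\,dm+2\,\mathbb E(Y_j-1)_+,\qquad Z=2\int_x^1m(e^z-1-z)\,dm\ge0 .$$

### 4.5 The gain from a single module

We show next that $U_j$ is bounded by a sum over pairs:
$$U_j\le\iint_{S_j^2}K(f(u),f(v))\,du\,dv,\qquad K(y,y')=\min(y,y')-\tfrac12\big(1-\max(y,y')\big)^2 .\tag{11}$$
Fix $j$ and write $s,a,Y,U$ without the index. Put
$$B=s-a=\int_{1/2}^1\tau_j\,dm,\qquad \phi(s)=s-1+e^{-s},\qquad \psi(s)=\int_0^s\phi=\frac{s^2}2-\phi(s).$$
Since $\mathbb E(1-Y)_+=e^{-s}(1+B)$, we have $\mathbb E(Y-1)_+=\phi-Bs+B\phi$.

Also $K(y,y')=\frac12(1-\max(y,y')^2)+y+y'-1$, which gives $\iint K=\int_{1/2}^1m\tau_j^2\,dm+s^2-2sB$. Thus
$$U-\iint K=2(B\phi-\psi)-2\int_{1/2}^1m\Big[\frac{\tau_j^2}2-\tau_j+\ln(1+\tau_j)\Big]dm .\tag{12}$$

The bracket equals $\int_0^{\tau_j}v^2(1+v)^{-1}dv$, so it is at least $\tau_j^3/(3(1+s))$. Both $m$ and $\tau_j(m)$ are non-decreasing. Chebyshev's integral inequality and Jensen's inequality therefore give $2\int_{1/2}^1m\tau_j^3\,dm\ge\frac34(2B)^3$. So the subtracted term in (12) is at least $2B^3/(1+s)$.

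For the first term, note that $\phi(s)/s^2=\int_0^1(1-v)e^{-vs}dv$ is decreasing. Hence $\psi\ge s\phi/3$, and so $2\phi\le s^2/(1+s/3)$. Furthermore
$$4B^3-3s^2B+s^3=(B+s)(2B-s)^2\ge0 .$$
Combining these facts with $s\le1$, we find
$$2(B\phi-\psi)\le\frac{s^2(B-s/3)_+}{1+s/3}\le\frac{4B^3}{3+s}\le\frac{2B^3}{1+s}.$$
This proves (11).

### 4.6 Completion of the bound

Put $\eta=2-e^{\lambda_1}>0$. For $x\le y\le y'\le1$,
$$\frac{K(y,y')}{yy'}\le\frac1{y'}-\frac{(1-y')^2}{2y'^2}=\frac32-\frac12\Big(2-\frac1{y'}\Big)^2\le\kappa-\eta(y'-x).$$
The last step holds because the preceding expression equals $\kappa$ at $y'=x$ and has derivative at most $-\eta$.

It follows that $K(y,y')-tyy'$ is at most $\epsilon$, and is non-positive when $y'>x+\epsilon/\eta$. With $\nu=\tau(x+\epsilon/\eta)$, equations (10) and (11) give
$$\mathcal E-t\mathcal T\le W_0+\epsilon\nu^2-Z .$$

If $\nu\le16\epsilon/\eta$, then (8) follows at once. Otherwise consider $m\in[x+\nu/16,\,x+\nu/8]$. This interval lies in $[x+\epsilon/\eta,1]$, because $\nu\le\lambda\le2(1-x)$. On it,
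$$z(m)\ge\ln(1+\nu)-\frac{m-x}{x}\ge\frac\nu4 .$$
Hence $Z\ge\nu^3/512$, and $\epsilon\nu^2-Z\le512^2\epsilon^3$. This proves (8), and with it the Proposition.

We can now prove Theorem 2. For $\lambda\le\lambda_c$ we have $\kappa\le1/\lambda$, so (7) gives $W\le W_0$. Theorem 1 and Section 4.1 then give the limit and the optimality of the ordered partition.

For an asymptotically optimal partition, take $g$ as in (5). Inequality (7), applied at $\lambda_N$ with $\lambda_1=0.68$, forces $\mathcal T(g)\to0$. Thus $\chi\to0$ and $\mathcal E(g)\to W_0$. Inequality (6) then gives the limit of the sorted retentions, since decreasing rearrangement is a contraction in $L^2$.

## 5. High promiscuity: giant modules

**Theorem 3.** *Assume (1) with $\lambda_c<\lambda<\infty$. Then $W(\lambda)>W_0(\lambda)$, and every asymptotically optimal sequence of partitions has*
$$\sqrt\chi\ge\frac{W(\lambda)-W_0(\lambda)}{\lambda^2}-o(1).$$
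*There are also absolute constants $b_1,b_2>0$ such that, for $\lambda_c<\lambda\le0.68$ and every such sequence,*
$$b_1(\lambda-\lambda_c)^3\le W(\lambda)-W_0(\lambda)\le b_2(\lambda-\lambda_c)^3,$$
$$b_1(\lambda-\lambda_c)^2-o(1)\le\chi\le b_2(\lambda-\lambda_c)^2+o(1).$$

### 5.1 Instability of the hierarchy

The improvement comes from pooling the lowest-ranked clones. A helper that signals two pooled clones may then do better in the pool than in the module of a higher-ranked clone.

Put $x=e^{-\lambda}$, $y=\min(1,2x)$ and $u_0=-\ln y$. For small $s>0$ let $S=(\lambda-s,\lambda]$. Give a set the label $0$ in either of two cases:

- it is contained in $S$;
- it has at least two points in $S$ and none in $[0,u_0]$.

Label every other set by the cell containing its leftmost point, in a division of $[0,\lambda-s]$ into cells of length at most $s^3$. As in Section 3.3, the cells contribute $O(s^3)$ to $\mathcal T$.

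Let $\pi_2=s^2/2+O(s^3)$ be the probability that $\Pi$ has at least two points in $S$. For $u$ in cell $j$,
$$g_j(u)\ge e^{-u}(1-\pi_2\,1_{u>u_0}),\qquad g_0(u)\le\pi_2 .$$
For $u\in S$,
$$g_0(u)=xe^s+(y-xe^s)(1-e^{-s})=x+ys+O(s^2).$$
Therefore $\mathcal T=x^2s^2+O(s^3)$, and
$$\mathcal E\ge W_0-x^2(s+s^2)-\frac{s^2}2(y^2-x^2)+s(x+ys)^2-O(s^3)=W_0+\kappa x^2s^2-O(s^3).$$
Writing $\epsilon=\kappa(\lambda)-1/\lambda$, we obtain
$$W\ge W_0+\epsilon x^2s^2-O(s^3),\tag{13}$$
uniformly for $\lambda$ in compact subsets of $(0,\infty)$. For $\lambda>\lambda_c$ we have $\epsilon>0$, so $W>W_0$. The same example shows that the coefficient $\kappa$ in (7) cannot be lowered.

### 5.2 Giant modules and critical behaviour

For an asymptotically optimal partition, (5) and (6) give
$$W-o(1)\le\mathcal E(g)\le W_0+\lambda^2\sqrt\chi+o(1).$$
This is the first bound on $\chi$.

Now let $\lambda_c<\lambda\le0.68$. On this range $\epsilon$ is comparable to $\lambda-\lambda_c$. Taking $s$ to be a small multiple of $\epsilon$ in (13) gives $W-W_0\ge b'\epsilon^3$ for some $b'>0$. In the other direction, (7) with $\lambda_1=0.69$ gives
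$$W-W_0\le\sup_{\mathcal T\ge0}\big(\epsilon\mathcal T-b\mathcal T^{3/2}\big)\le\epsilon^3/b^2 .$$
Finally, for an asymptotically optimal partition, (5) and (7) imply
$$b'\epsilon^3-o(1)\le\epsilon\mathcal T(g)-b\mathcal T(g)^{3/2}.$$
Hence $b'\epsilon^2-o(1)\le\mathcal T(g)\le\epsilon^2/b^2+o(1)$. Since $\lambda^2\chi=\mathcal T(g)+o(1)$, Theorem 3 follows.

## 6. Conclusions

In the parameters of [1], with $0<\gamma<1$, the results are as follows.

| Regime | Modularity $Q^*$ | Optimal modules |
|---|---|---|
| $\delta=\gamma$, $\alpha c\le\lambda_c$ | tends to $(1-e^{-2\alpha c})/2\alpha c$ | all small, with hierarchical retentions |
| $\delta=\gamma$, $\alpha c>\lambda_c$ | tends to the strictly larger value $W(\alpha c)/\alpha c$ | at least one is giant |
| $\gamma<\delta<\min(1,2\gamma)$ | asymptotic to $W(\infty)N^{\gamma-\delta}/\alpha c$ | not determined here |

The modular architecture reported in [1] thus persists on the line $\delta=\gamma$ and fades as a power of $N$ beyond it. On that line it undergoes a transition of its own. Up to $\lambda_c$, one module per B-clone is optimal, although the statistically equivalent clones must be treated unequally. Beyond $\lambda_c$, no partition into small modules is asymptotically optimal.

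We have not found a closed form for $W$ above $\lambda_c$, or the exact value of $W(\infty)$. The regimes $\delta=1$ and $\delta\ge2\gamma$ are outside our assumptions. Our results concern the graph, and we do not claim that $\lambda_c$ is a transition of the recall dynamics.

## Appendix A. Convergence of the support function

We prove (a). Let $k$ be a step function with $q$ labels and $\|k\|^2=p\sum_{j,\mu}k_j(\mu)^2\le1$. Put $y_{ij}=\sum_\mu|\xi_i^\mu|k_j(\mu)$, and let $\zeta_i,\zeta_{ij}$ be independent standard Gaussians.

We use Gaussian symmetrization and the Sudakov–Fernique inequality [13]. The latter states that a centred Gaussian process with larger increment variances has the larger expected supremum. It applies because $|\max_jy_j-\max_jy_j'|^2\le\sum_j(y_j-y_j')^2$. For either sign,
$$\mathbb E\sup_k\pm(\hat\Lambda-\mathbb E\hat\Lambda)\le\frac{\sqrt{2\pi}}N\mathbb E\sup_k\sum_i\zeta_i\max_jy_{ij}\le\frac{\sqrt{2\pi}}N\mathbb E\sup_k\sum_{i,j}\zeta_{ij}y_{ij}\le\sqrt{\frac{2\pi qP}N}.$$
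The last step is Cauchy–Schwarz. Both suprema on the left are non-negative, since $k=0$ is allowed.

Next, couple each $|\xi^\mu|$ with a Poisson variable $n^\mu$ of mean $p$, so that $|\xi^\mu|=1$ whenever $n^\mu\ge1$. The differences are independent and centred, with variance at most $2p^2$. Hence $|\mathbb E\hat\Lambda(k)-\Lambda(k)|\le\sqrt{2p}$. This proves the first claim.

The Hausdorff distance between two bounded convex sets is the largest difference of their support functions on the unit ball. So each $g^{\mathcal C}$ is within $o(1)$ of a profile averaged over the $P$ intervals. Such an average is itself a profile: shift each interval cyclically by an independent uniform amount before applying the rule. This proves the second claim.

## Appendix B. Multiple links and cancellations

### B.1 The graph of shared clones

Let $A$ be the adjacency matrix of $\mathcal G$. Let $L_{ij}=\sum_\mu|\xi_i^\mu\xi_j^\mu|$, including the diagonal, and put $D=L-A$. Then $0\le D_{ij}\le L_{ij}$. For $i\ne j$, $D_{ij}$ vanishes unless $L_{ij}\ge2$, so $\mathbb ED_{ij}\le\ell^2$ and $\mathbb ED_{ij}^2\le2\ell^2$. Consequently
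$$\mathbf 1^TD\mathbf 1=o(N^2\ell),\qquad \mathbf 1^TL\mathbf 1=N^2p\|g_\bullet\|^2=N^2\ell(1+o(1)).\tag{14}$$

If $A$ is replaced by $L$, the fraction of edge weight inside modules is exactly $\mathcal E(g^{\mathcal C})/\|g_\bullet\|^2$. The volume share of $C$ is $\langle g^{\mathcal C}_C,g_\bullet\rangle/\|g_\bullet\|^2$. By (14), returning to $A$ changes the first quantity by $o(1)$, and changes the vector of shares by $o(1)$ in total. Since $\|g_\bullet-1\|\to0$, this proves (c).

For (b), define
$$\mathcal Q_M(y)=y^TMy-\frac{(y^TM\mathbf 1)^2}{\mathbf 1^TM\mathbf 1},$$
so that $Q(\mathcal C)=\sum_C\mathcal Q_A(\mathbf 1_C)/\mathbf 1^TA\mathbf 1$. The quantity $\mathcal Q_L(\mathbf 1_C)/N^2p$ is the squared distance from $g^{\mathcal C}_C$ to the span of $g_\bullet$. This distance is $\|\tilde g^{\mathcal C}_C\|+o(1)$, because the projection coefficients on $g_\bullet$ and on $1$ are bounded. It is at most $1+o(1)$ by (a).

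It remains to show that $\mathcal Q_A-\mathcal Q_L=o(N^2p)$ on indicator vectors. Both forms are unchanged by adding a constant to $y$. By (14), it suffices to prove that, uniformly over $y\in[-1,1]^N$ with $\sum_iy_i=0$,
$$y^TL\mathbf 1=O(N^2\sqrt{p\ell}),\qquad y^TD\mathbf 1=o(N^2\sqrt{p\ell}),\qquad y^TDy=o(N^2p).\tag{15}$$

### B.2 The correction kernel

Off the diagonal, $D_{ij}=D(\xi_i,\xi_j)$ for a symmetric kernel $D$. Write it as $D_0+D_1(\xi)+D_1(\xi')+D_2(\xi,\xi')$, where $D_0$ is constant, $D_1$ is centred, and $D_2$ is centred in each argument. With $\theta=\max(p,\ell)\to0$, we show that
$$\|D_1\|_2=O(\theta\sqrt{p\ell}),\qquad \|D_2\|_{\rm op}=O(\theta p).\tag{16}$$

Inclusion–exclusion gives $D=-\sum_{|S|\ge2}\Delta_S$, where $S$ ranges over sets of B-clones and
$$\Delta_S=\sum_{U\subset S}(-1)^{|S\setminus U|}\,1\Big[\sum_{\mu\in U}\xi^\mu\xi'^\mu\ne0\Big].$$
The term $\Delta_S$ depends only on the coordinates in $S$, and is bounded by $2^{|S|}$. It vanishes unless both vectors are non-zero throughout $S$. For a function $\varphi(\xi)$ put
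$$[\varphi]_S=\mathbb E\big[\,|\mathbb E(\varphi\mid\xi^S)|\,;\ \xi^\mu\neq0\text{ for all }\mu\in S\big].$$
Then $|\mathbb E\,\varphi(\xi)\varphi'(\xi')\Delta_S|\le2^{|S|}[\varphi]_S[\varphi']_S$.

Let $\varphi$ be centred with unit norm. Write $\varphi=\sum_{U\ne\emptyset}\varphi_U$ for its orthogonal Hoeffding decomposition, in which $\varphi_U$ depends only on the coordinates in $U$. For $|S|=n$, Cauchy–Schwarz gives $[\varphi]_S\le\sum_{U\subset S}p^{\,n-|U|/2}\|\varphi_U\|_2$. Hence
$$\sum_{|S|=n}[\varphi]_S^2\le2^n\sum_{1\le|U|\le n}\ell^{\,n-|U|}p^{|U|}\|\varphi_U\|_2^2\le2^np\,\theta^{n-1},\qquad \sum_{|S|=n}[1]_S^2\le\ell^n .$$
Apply Cauchy–Schwarz in $S$ and sum over $n\ge2$. Taking $\varphi'=1$ gives the first bound in (16), and taking $\varphi'$ centred with unit norm gives the second.

### B.3 Sampling estimates

For $M=L$ or $M=D$, we have $|y^TM\mathbf 1|\le\sum_i|(M\mathbf 1)_i-(N-1)\mathbb EM_{12}|$. The right side has mean at most
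$$N\big(\lambda_N+N\|M_1\|_2+\sqrt{N(\ell+\ell^2)}\big),$$
where $M_1$ is the centred row mean of the kernel. Under (1), the first and third terms in the parentheses are $o(N\sqrt{p\ell})$. Since $\|L_1\|_2\le\sqrt{p\ell}$, equation (16) gives the first two estimates in (15).

In $y^TDy$, the diagonal contributes $O(N\lambda_N)=o(N^2p)$. Since $\sum_iy_i=0$, the terms $D_0$ and $D_1$ contribute $-\sum_iy_i^2(D_0+2D_1(\xi_i))=O(N\ell)=o(N^2p)$.

For $H=D_2$ we use the following bound, of the type proved by Rudelson and Vershynin [14]:
$$\mathbb E\sup_{y\in[-1,1]^N}\Big|\sum_{i\ne j}y_iy_jH(\xi_i,\xi_j)\Big|\le4N^2\|H\|_{\rm op}+16N^{3/2}\|H\|_2 .\tag{17}$$
Its right side is $o(N^2p)$, by (16) and because $\ell/(p\sqrt N)=\sqrt{\ell P/N}\to0$. This gives the last estimate in (15).

To prove (17), note that the sum is four times the average, over uniform subsets $I$, of the sum restricted to $i\in I$ and $j\notin I$. For fixed $I$, the restricted sum is at most $\sup_y\sum_{i\in I}|\sum_{j\notin I}y_jH(\xi_i,\xi_j)|$ in absolute value.

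For any class of functions $\varphi$ and at most $N$ independent samples, symmetrization and contraction [13] give
$$\mathbb E\sup_\varphi\sum_i|\varphi(\xi_i)|\le N\sup_\varphi\mathbb E|\varphi|+2\,\mathbb E\sup_\varphi\sum_i\varepsilon_i\varphi(\xi_i),$$
where the $\varepsilon_i$ are independent uniform signs. Apply this conditionally on the samples outside $I$, with $\varphi=\sum_{j\notin I}y_jH(\cdot,\xi_j)$. The second term has mean at most $2N^{3/2}\|H\|_2$. The first term equals
$$N\sup_{|h|\le1}\sum_{j\notin I}|(Hh)(\xi_j)|.$$
A second application, to the functions $Hh$, bounds its mean by $N^2\|H\|_{\rm op}+2N^{3/2}\|H\|_2$. This proves (17), and hence (b).
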